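\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{exa}{Example}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lt}{\preceq_{\mathrm{LT}}}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Total positivity and the ordering of\\ copula-induced measures of concordance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fuchs and Tschimpke call a copula $C$ positive measure inducing (PMI) if the alternating sum $E_C$ of its reflections induces a measure on $(0,\frac12)^2$. They derived inequalities between measures of concordance from this property and conjectured that, for Archimedean copulas, it is equivalent to positive quadrant dependence. We disprove both implications, and show that even a completely monotone generator does not guarantee PMI. We then prove that a logarithmic form of PMI holds for every copula with a totally positive density, without any symmetry assumption: $-\log(1-E_C)$ induces a measure on $(0,\frac12)^2$, and the logarithm is optimal. This weaker property still orders the rescaled measures of concordance induced by invariant copulas, provided that the inducing copulas are ordered in a left tail sense. In particular, under total positivity Gini's gamma and Spearman's rho satisfy $3\gamma-2\rho\ge\frac38\gamma^2$, where $\frac38$ is best possible. As an application we obtain rank tests of total positivity with explicit critical values and pointwise asymptotic level control.
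\end{abstract}

\noindent\textit{Keywords:} Archimedean copula; Dependence property; Gini's gamma; Measures of concordance; Spearman's rho; Total positivity

\section{Introduction}

The strength of the association between two continuous random variables is usually reported by a measure of concordance, such as Spearman's rho $\rho$, Kendall's tau $\tau$ or Gini's gamma $\gamma$. Its nature is described by properties such as positive quadrant dependence (PQD), left tail decreasingness (LTD) or stochastic increasingness (SI); see \cite{nelsen}. The strongest of the classical properties is Lehmann's positive likelihood ratio dependence (PLR) \cite{lehmann}, which asks for a density that is totally positive of order~2. Many standard models have this property; see \cite{ar}.

Without such assumptions the measures constrain each other only loosely. The exact region of $(\tau,\rho)$ was found in \cite{spt}, and that of $(\rho,\gamma)$ recently by Ansari, Rockel and Steinma{\ss}l \cite{ars}. For instance, $\gamma=0$ is compatible with $\rho=0.33$. Positive dependence gives much tighter relations. The best known one is the inequality $\rho\ge\tau\ge0$ of Cap\'era\`a and Genest \cite{cg} under tail monotonicity; see also \cite{fn}.

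Fuchs and Tschimpke \cite{ft} sought relations of this kind within the class of measures $\kappa_A$ of Edwards, Mikusi\'nski and Taylor \cite{emt}. This class is indexed by the invariant copulas $A$ and contains $\rho$, $\gamma$ and a further measure $\kappa_V$. They introduced the property \emph{positive measure inducing} (PMI) and proved that it orders the rescaled measures. In particular, it yields
\begin{equation}\label{chain}
6\gamma\ \ge\ 4\rho\ \ge\ 3\kappa_V .
\end{equation}
They verified PMI for positively dependent members of the Gaussian, Frank, Fr\'echet and Farlie--Gumbel--Morgenstern families, and conjectured that an Archimedean copula is PMI exactly if it is PQD. However, they found no classical dependence property that implies PMI. Since PMI is additive and total positivity is multiplicative, they did not expect a link between the two \cite[Remark~2]{ft}.

This paper establishes such a link. In Section~\ref{S2} we introduce a logarithmic version of PMI, called LPMI, and prove that
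\[
\text{PLR}\ \Longrightarrow\ \text{LPMI}\ \Longleftarrow\ \text{PMI}
\]
(Theorem~\ref{T1}). The logarithm is exactly the transformation that is needed (Theorem~\ref{T2}). In Section~\ref{S3} we show that LPMI implies a correlation inequality for non-monotone scores (Theorem~\ref{T3}). From it we deduce the comparison inequality of \cite{ft} for all LPMI copulas and all pairs of invariant copulas that are ordered in a left tail sense (Theorem~\ref{T4}). Some strengthening of the order used in \cite{ft} is unavoidable (Proposition~\ref{P1}). It follows that \eqref{chain} holds for \emph{every} PLR copula, strictly except at independence.

In Section~\ref{S4} we disprove both directions of the conjecture and of its analogue for negative dependence. Nevertheless, \eqref{chain} is valid for all Archimedean copulas with a completely monotone generator, including the positively dependent Clayton, Gumbel and Joe copulas. Section~\ref{S5} contains the resulting tests. The proofs are collected in the Appendix.

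\bigskip
Let $\I:=[0,1]$ and let $\lambda$ be Lebesgue measure. The measure of a bivariate copula $C$ is denoted by $\mu_C$. The independence copula and the upper and lower Fr\'echet--Hoeffding bounds are $\Pi$, $M$ and $W$. Following \cite{ft}, put
\[
E_C(u,v):=C(u,v)+C(1-u,v)+C(u,1-v)+C(1-u,1-v)-1 .
\]
The copula $C$ is \emph{PMI} if $E_C$ is 2-increasing on $(0,\frac12)^2$, and \emph{NMI} if $-E_C$ is.

It is convenient to separate signs and magnitudes, as is also done in \cite{ars}. For $(U_1,U_2)\sim C$ let
\[
Z_i:=2\min\{U_i,1-U_i\},\qquad S:=\operatorname{sgn}\big((2U_1-1)(2U_2-1)\big),
\]
and define a signed measure on $\I^2$ by $\sigma_C(\Lambda):=\E[S\,\one_\Lambda(Z_1,Z_2)]$. Its distribution function is
\[
F_C(x,y):=E_C(x/2,y/2),\qquad (x,y)\in\I^2 .
\]
Since $Z_1$ and $Z_2$ are uniform, $|\sigma_C|$ charges no horizontal or vertical line. For the same reason $F_C$ is 1-Lipschitz in each argument and $|F_C|\le M$.

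A copula $A$ is \emph{invariant} if $\mu_A$ is invariant under all symmetries of the square. The formula $\tilde A(x,y):=4A(x/2,y/2)$ defines a bijection from the invariant onto the symmetric copulas \cite{df}. The invariant copulas corresponding to $M$, $\Pi$ and $W$ are $M_\Gamma:=(M+W)/2$, $\Pi$, and a copula denoted by $V$.

\section{The dependence property LPMI}\label{S2}

We use the form of likelihood ratio dependence that does not presuppose a density; see \cite{bss} and \cite[Section~5.2]{nelsen}. A copula $C$ is \emph{PLR} if
\[
\mu_C(I_1\times J_1)\,\mu_C(I_2\times J_2)\ \ge\ \mu_C(I_1\times J_2)\,\mu_C(I_2\times J_1)
\]
for all intervals with $I_1$ to the left of $I_2$ and $J_1$ to the left of $J_2$. By integration, this holds whenever $C$ has a density $c$ that is totally positive of order 2 (TP2), that is,
\[
c(u_1,v_1)\,c(u_2,v_2)\ge c(u_1,v_2)\,c(u_2,v_1)\qquad(u_1\le u_2,\ v_1\le v_2).
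\]
Such copulas are called d-TP2 in \cite{ft}. The class of PLR copulas also contains singular copulas such as $M$.

\begin{definition}[Logarithmically positive measure inducing copulas]
A copula $C$ is \emph{LPMI} if $-\log(1-E_C)$ is 2-increasing on $(0,\frac12)^2$. Equivalently, $H:=1-F_C$ satisfies
\begin{equation}\label{RR}
H(x_1,y_1)\,H(x_2,y_2)\ \le\ H(x_1,y_2)\,H(x_2,y_1)
\end{equation}
for all $x_1\le x_2$ and $y_1\le y_2$ in $\I$.
\end{definition}

\begin{theorem}[Total positivity implies LPMI]\label{T1}
Every PLR copula is LPMI, and so is every PMI copula.
\end{theorem}

\begin{remark}
Suppose that a TP2 density is radially symmetric, that is, $c(u,v)=c(1-u,1-v)$. Then $c(u,v)^2\ge c(u,1-v)^2$ on $(0,\frac12)^2$, and PMI follows at once. This accounts for the Gaussian and Frank examples of \cite{ft}. Without radial symmetry PMI can fail on almost all of $(0,\frac12)^2$, as the next example shows for small $s$.
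\end{remark}

\begin{exa}[PLR does not imply PMI]\label{Ex1}
Let $0<s<\frac12$. Split the $u$-axis at $s$ and $\frac12$, and the $v$-axis at $\frac12$ and $1-s$. Let $C_s$ have the piecewise constant density
\[
\begin{pmatrix}2&0&0\\ 1&(1-2s)^{-1}&0\\ 1-2s&1&2\end{pmatrix},
\]
where rows refer to $u$ and columns to $v$, both in increasing order. The margins are uniform and all $2\times2$ minors are non-negative, so $C_s$ is a PLR copula. On $(0,\frac12)^2$ we have
\begin{equation}\label{es}
\partial_1\partial_2E_{C_s}(u,v)=
\begin{cases}
3+2s,& u,v<s,\\
2+2s,& u<s<v\ \text{ or }\ v<s<u,\\
-4s^2/(1-2s),& u,v>s.
\end{cases}
\end{equation}
Hence $C_s$ is not PMI. Integrating \eqref{es} gives
\begin{equation}\label{prod}
1-E_{C_s}(u,v)=\frac{(1-s-2su)(1-s-2sv)}{1-2s},\qquad (u,v)\in[s,\tfrac12]^2 .
\end{equation}
Thus the LPMI inequality is an equality on the whole square on which PMI fails.
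\end{exa}

These copulas single out the logarithm.

\begin{theorem}[Optimality of the logarithm]\label{T2}
For a continuous non-decreasing function $\Psi:[0,1)\to\R$ the following statements are equivalent:
\begin{enumerate}
\item[(a)] $\Psi\circ E_C$ is 2-increasing on $(0,\frac12)^2$ for every PLR copula $C$.
\item[(b)] $\Psi(t)$ is a convex function of $-\log(1-t)$.
\end{enumerate}
\end{theorem}

\section{The property LPMI and the comparison of measures of concordance}\label{S3}

A copula is PMI exactly if $\sigma_C$ is a positive measure. For an LPMI copula $\sigma_C$ may have a negative part. The next result shows that the positive part prevails for a large class of weights.

\begin{theorem}[A correlation inequality]\label{T3}
Let $k:\I^2\to[0,\infty)$ be continuous, and suppose that $k(x,y)/(xy)$ is non-increasing in each argument on $(0,1]^2$. Then every LPMI copula $C$ satisfies
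\[
\E\big[S\,k(Z_1,Z_2)\big]=\int_{\I^2}k\dd\sigma_C\ \ge\ 0 .
\]
The inequality is strict if $k\not\equiv0$, $C$ is PLR and $C\ne\Pi$.
\end{theorem}

Unlike Lehmann's covariance inequality \cite{lehmann}, this applies to scores that are not monotone. For example, $k(x,y)=\sin(\pi x)\sin(\pi y)$ gives $\E[\sin(2\pi U_1)\sin(2\pi U_2)]\ge0$ for every PLR copula.

For an invariant copula $A$, the measure of concordance of \cite{emt} is
\[
\kappa_A(C):=\alpha(A)\Big(\int_{\I^2}C\dd\mu_A-\frac14\Big),
\]
where $\alpha(A)>0$ is determined by $\kappa_A(M)=1$. We have $\gamma=\kappa_{M_\Gamma}$ and $\rho=\kappa_\Pi$, and the constants for $M_\Gamma$, $\Pi$, $V$ are $8$, $12$, $16$. In our notation, \cite[Lemma~4]{ft} states that
\begin{equation}\label{rep}
\kappa_A(C)=\frac{\alpha(A)}4\int_{\I^2}F_C\dd\mu_{\tilde A}
\end{equation}
for every copula $C$. In particular,
\begin{equation}\label{three}
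\gamma=2\int_0^1F_C(x,x)\dd x,\qquad \rho=3\int_{\I^2}F_C\dd\lambda,\qquad \kappa_V=4\int_0^1F_C(x,1-x)\dd x .
\end{equation}
Write $A\preceq B$ if $\tilde A\le\tilde B$. By \cite[Theorem~1]{ft}, the inequality
\begin{equation}\label{main}
\alpha(A)\,\kappa_B(C)\ \ge\ \alpha(B)\,\kappa_A(C)
\end{equation}
holds if $A\preceq B$ and $C$ is PMI. We strengthen $\preceq$ in the way that LTD strengthens PQD.

\begin{definition}[Left tail order]
For invariant copulas $A$ and $B$ we write $A\lt B$ if $x\mapsto(\tilde B(x,y)-\tilde A(x,y))/x$ is non-increasing on $(0,1]$ for every $y\in\I$.
\end{definition}

By symmetry, this means that $(\tilde B-\tilde A)/\Pi$ is non-increasing in each argument. As this function vanishes at $x=1$, the relation $A\lt B$ implies $A\preceq B$, and $\lt$ is a partial order.

\begin{exa}[Left tail ordered copulas]\label{Ex2}\leavevmode
\begin{enumerate}
\item $V\lt\Pi\lt M_\Gamma$, because
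\[
\frac{\Pi-W}{\Pi}=\min\Big\{1,\frac{(1-x)(1-y)}{xy}\Big\},\qquad \frac{M-\Pi}{\Pi}=\frac1{\max\{x,y\}}-1 .
\]
\item $\Pi\lt B$ holds if and only if $\tilde B$ is LTD.
\item A family $A_\theta$ increases with respect to $\lt$ if $\tilde A_\theta$ is the Fr\'echet copula $\theta M+(1-\theta)\Pi$, the Cuadras--Aug\'e copula $M^\theta\Pi^{1-\theta}$, or the Farlie--Gumbel--Morgenstern copula with parameter $\theta$.
\end{enumerate}
\end{exa}

\begin{theorem}[Comparison under total positivity]\label{T4}
Let $A$ and $B$ be invariant copulas with $A\lt B$. Then \eqref{main} holds for every LPMI copula $C$, and hence for every PLR copula. If $A\ne B$ and $C$ is PLR, then equality holds if and only if $C=\Pi$.
\end{theorem}

\begin{corollary}\label{C1}
Every LPMI copula, and hence every PLR copula, satisfies
\[
6\gamma\ge4\rho\ge3\kappa_V\qquad\text{and}\qquad 3\gamma-2\rho\ge\tfrac38\,\gamma^2 .
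\]
For PLR copulas $C\neq\Pi$ the first two inequalities are strict. Over these copulas, the infima of $\gamma/\rho$, $\rho/\kappa_V$ and $(3\gamma-2\rho)/\gamma^2$ are $\frac23$, $\frac34$ and $\frac38$.
\end{corollary}

Since \eqref{main} is linear in $C$, for $A\lt B$ it extends to all mixtures of PLR and PMI copulas. For the weaker order $\preceq$ it can fail under PLR, but only by a factor that is controlled by Blomqvist's beta $\beta:=F_C(1,1)$.

\begin{proposition}[The order $\preceq$]\label{P1}
Let $A$ and $B$ be invariant copulas with $A\preceq B$.
\begin{enumerate}
\item If $A\ne B$ and $\sup_y(\tilde B-\tilde A)(x,y)=o(x)$ as $x\downarrow0$, then \eqref{main} fails for the PLR copula $C_s$ whenever $s$ is small enough.
\item If $C$ is LPMI and $0<\beta<1$, then
\[
\alpha(B)\,\kappa_A(C)\le\frac{-\log(1-\beta)}{\beta}\;\alpha(A)\,\kappa_B(C).
\]
\end{enumerate}
\end{proposition}

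Part 1 applies to $\tilde A=\Pi$ and $\tilde B(x,y)=xy+(xy)^p(1-x)(1-y)$ with $p>1$. So in Theorem~\ref{T4} monotonicity of $(\tilde B-\tilde A)/\Pi$ cannot be relaxed to monotonicity of $(\tilde B-\tilde A)/\Pi^p$ for any $p>1$. Nor can PLR be relaxed to stochastic monotonicity.

\begin{exa}[SI in both directions does not suffice]
Let $t(u):=2\min\{u,1-u\}$ and $h:=\min\{t/s,1\}$ with $0<s<1$. The function
\[
D(u,v):=h(u)t(v)+t(u)\big(h(v)-t(v)\big)
\]
is symmetric and vanishes on the boundary of $\I^2$. It is concave in each argument, because $h$ and $t$ are concave and $h\ge t$. Its mixed derivative is bounded. Hence for small $\varepsilon>0$ the function $\Pi+\varepsilon D$ is a copula that is SI in both directions. By \eqref{three}, its ratio $3\gamma/(2\rho)$ does not depend on $\varepsilon$. As $s\downarrow0$, this ratio tends to
\[
\int_0^1(2x-x^2)\dd x\Big/\int_{\I^2}(x+y-xy)\dd\lambda=\frac89<1 .
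\]
\end{exa}

\section{Archimedean copulas}\label{S4}

Consider Archimedean copulas $C(u,v)=\psi(\varphi(u)+\varphi(v))$. In all examples below, $\varphi:\I\to[0,\infty]$ is a convex decreasing bijection and $\psi=\varphi^{-1}$. Conjecture~1 of \cite{ft} asserts that an Archimedean copula is PMI if and only if $C\ge\Pi$, and NMI if and only if $C\le\Pi$. None of these four implications holds.

\begin{theorem}[The Archimedean conjecture is false]\label{T5}
For each of the following statements there is an Archimedean copula $C$ that satisfies it.
\begin{enumerate}
\item $\psi$ is completely monotone, so that $C$ is PLR and PQD, but $C$ is not PMI.
\item $C\ge\Pi$ and $3\gamma<2\rho$, so that $C$ is not even LPMI.
\item $C\le\Pi$ and $3\gamma>2\rho$, so that $C$ is not NMI.
\item $C$ is PMI, but $C-\Pi$ takes both signs.
\item $C$ is NMI, but $C-\Pi$ takes both signs.
\end{enumerate}
\end{theorem}

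In \cite{ft} the conjecture serves to rule out Archimedean models when the data contradict \eqref{chain}. By statement~2 this is not legitimate for the class of all PQD Archimedean copulas. It is legitimate for all frailty models. Indeed, the density $\psi''(\varphi(u)+\varphi(v))\varphi'(u)\varphi'(v)$ is TP2 when $\psi''$ is positive and log-convex, and this is the case for every completely monotone $\psi$; see \cite{ms}. Theorems~\ref{T1} and~\ref{T4} therefore give the following result.

\begin{corollary}\label{C2}
Let $C$ be an Archimedean copula for which $\psi''$ exists and is positive and log-convex on $(0,\infty)$. Then $C$ is LPMI, satisfies \eqref{main} whenever $A\lt B$, and satisfies the inequalities of Corollary~\ref{C1}. This applies to every completely monotone $\psi$, and in particular to the positively dependent Clayton, Gumbel, Joe, Frank and Ali--Mikhail--Haq copulas.
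\end{corollary}

\section{Asymptotic testing}\label{S5}

By Corollary~\ref{C1}, the null hypotheses of the three tests (T1)--(T3) in \cite{ft} contain every PLR copula. Moreover, $\Pi$ is the only PLR copula on their boundary. A test of total positivity can thus be calibrated at independence, without a bootstrap and without smoothness assumptions.

Let $(R_{i1},R_{i2})$, $1\le i\le n$, be the ranks of an i.i.d.\ sample with continuous margins and copula $C$. For $n\ge4$ we use the estimator of \cite{ft},
\[
\kappa_{A,n}:=\frac{\frac1n\sum_{i=1}^nA\big(\frac{R_{i1}}{n+1},\frac{R_{i2}}{n+1}\big)-\frac14}{\frac1n\sum_{i=1}^nA\big(\frac i{n+1},\frac i{n+1}\big)-\frac14}.
\]
For $\eta\in(0,1)$ let $z_{1-\eta}$ be the standard normal quantile of order $1-\eta$.

\begin{corollary}\label{C3}
Let $A\lt B$ with $A\ne B$, and reject the hypothesis that $C$ is PLR when
\[
T_n:=\frac{\sqrt n}{\|B-A\|_{L^2(\I^2)}}\Big(\frac{\kappa_{A,n}}{\alpha(A)}-\frac{\kappa_{B,n}}{\alpha(B)}\Big)>z_{1-\eta}.
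\]
For fixed $C$, the rejection probability tends to $\eta$ if $C=\Pi$, to $0$ if $C$ is any other PLR copula, and to $1$ if $C$ violates \eqref{main}.
\end{corollary}

For the sample versions $\rho_n$ and $\gamma_n$ of Spearman's rho and Gini's gamma the rule reads
\[
2\rho_n-3\gamma_n>z_{1-\eta}\sqrt{2/(5n)}.
\]
The level statement is pointwise in $C$, and consistency is claimed only against copulas that violate \eqref{main}.

\section{Appendix}

\subsection{Proofs of Section \ref{S2}}

We use the following elementary fact twice. If $H_{11}\ge\max\{H_{12},H_{21},0\}$ and $H_{22}\le H_{12}+H_{21}-H_{11}$, then
\begin{equation}\label{elem}
H_{11}H_{22}\le H_{12}H_{21}-(H_{11}-H_{12})(H_{11}-H_{21})\le H_{12}H_{21}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{T1}]
If $C$ is PMI, then $F_C$ is 2-increasing and vanishes on the axes, so it is non-decreasing in each argument. Now \eqref{RR} follows from \eqref{elem} with $H_{ij}=H(x_i,y_j)$.

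\emph{Step 1: smoothing.} Let $C$ be PLR. Its Bernstein approximations are copulas that converge uniformly to $C$ (see \cite{lmt}). Their densities are
\[
n^2\sum_{i,j=0}^{n-1}p_{ij}\,b_i(u)\,b_j(v),\qquad b_i(u):=\binom{n-1}iu^i(1-u)^{n-1-i},
\]
where $p_{ij}:=\mu_C\big((\frac in,\frac{i+1}n]\times(\frac jn,\frac{j+1}n]\big)$. The matrix $(p_{ij})$ and the kernel $(i,u)\mapsto b_i(u)$ are TP2. By the Cauchy--Binet formula, so are these densities. Since \eqref{RR} is preserved under limits, we may assume that $C$ has a polynomial TP2 density $c$ that is positive on $(0,1)^2$.

For $u_1<u_2$, integrate $c(u_1,t)c(u_2,t')\ge c(u_1,t')c(u_2,t)$ over $t<q<t'$. As the margins are uniform, this gives the familiar inequality
\begin{equation}\label{SI}
\int_0^qc(u_1,t)\dd t\ \ge\ \int_0^qc(u_2,t)\dd t .
\end{equation}
The same holds with the arguments interchanged.

\emph{Step 2: a representation of $1-E_C$.} Fix $u,v\in(0,\frac12)$, and write $u':=1-u$, $v':=1-v$ and $E:=E_C$. Put
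\[
f:=\one_{(u,1)}+\one_{(u',1)},\qquad g:=\one_{(0,v)}+\one_{(0,v')}.
\]
Summing $\mu_C((p,1]\times[0,q])=q-C(p,q)$ over $p\in\{u,u'\}$ and $q\in\{v,v'\}$ yields
\begin{equation}\label{Hrep}
1-E(u,v)=\int_0^1\!\!\int_0^1f(s)\,g(t)\,c(s,t)\dd s\dd t .
\end{equation}
The derivatives of $E$ at $(u,v)$ are therefore
\begin{align*}
E_1&=\int_0^1g(t)\big(c(u,t)-c(u',t)\big)\dd t,\qquad
E_2=\int_0^1f(s)\big(c(s,v')-c(s,v)\big)\dd s,\\
E_{12}&=c(u,v)+c(u',v')-c(u,v')-c(u',v).
\end{align*}
By \eqref{SI} we have $E_1,E_2\ge0$. The mixed derivative of $-\log(1-E)$ is non-negative if and only if
\begin{equation}\label{diff}
(1-E)\,E_{12}+E_1E_2\ge0 .
\end{equation}
It remains to prove \eqref{diff} when $E_{12}<0$.

\emph{Step 3: the case $E_{12}<0$.} The survival copula has the TP2 density $c(1-s,1-t)$ and the same function $E$. We may thus assume that $b:=c(u,v')\ge c(u',v)$. Put $q:=c(u,v)/b$ and $r:=c(u',v')/b$. Total positivity gives $c(u',v)\le bqr$, so
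\begin{equation}\label{neg}
0<-E_{12}\le b\,(1-q)(1-r).
\end{equation}
If $q,r>1$, then $E_{12}>2b-2b=0$. Hence $q<1$ and $r<1$.

For $s>u$ and $t<v'$, total positivity also gives
\[
c(u',t)\le r\,c(u,t),\qquad c(s,v)\le q\,c(s,v'),\qquad c(u,t)\,c(s,v')\ge b\,c(s,t).
\]
Since $f$ vanishes outside $(u,1)$ and $g$ vanishes outside $(0,v')$, the first two inequalities imply
\[
E_1\ge(1-r)\int_0^1g(t)\,c(u,t)\dd t,\qquad E_2\ge(1-q)\int_0^1f(s)\,c(s,v')\dd s .
\]
Multiply these bounds, and use the third inequality, \eqref{Hrep} and \eqref{neg}. This gives
\[
E_1E_2\ge(1-q)(1-r)\,b\,(1-E)\ge-E_{12}\,(1-E),
\]
which is \eqref{diff}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Put $\Theta(z):=\Psi(1-e^{-z})$ and $L:=-\log(1-E_C)$, so that $\Psi\circ E_C=\Theta\circ L$.

Assume (b) and let $C$ be PLR. By Theorem~\ref{T1}, $L$ is 2-increasing. It vanishes on the axes, so it is non-negative and non-decreasing in each argument. As $\Theta$ is non-decreasing and convex, the values $L_{ij}$ at the corners of a rectangle satisfy
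\[
\Theta(L_{22})\ge\Theta(L_{12}+L_{21}-L_{11})\ge\Theta(L_{12})+\Theta(L_{21})-\Theta(L_{11}).
\]
This proves (a).

Assume (a) and take $C=C_s$. By \eqref{prod}, $L(u,v)=\ell(u)+\ell(v)$ on $[s,\frac12]^2$ with a continuous, strictly increasing function $\ell$. Applying (a) to the square $[u,v]^2$ gives
\[
\Theta(2\ell(u))+\Theta(2\ell(v))\ge2\,\Theta(\ell(u)+\ell(v)).
\]
So $\Theta$ is midpoint convex, and hence convex, on $(2\ell(s),2\ell(\frac12))$. The image of this interval under $z\mapsto1-e^{-z}$ is $(3s^2+2s^3,2s)$. These open intervals cover $(0,1)$ as $s$ ranges over $(0,\frac12)$. Thus $\Theta$ is locally convex on $(0,\infty)$, and (b) follows.
\end{proof}

\subsection{Proofs of Section \ref{S3}}

Let $\mathcal F$ be the set of functions $F:\I^2\to\R$ with the following properties:
\begin{enumerate}
\item[(F1)] $F(x,0)=F(0,y)=0$ for all $x,y$.
\item[(F2)] $F$ is non-decreasing and 1-Lipschitz in each argument.
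\item[(F3)] $H=1-F$ satisfies \eqref{RR}.
\end{enumerate}
The set $\mathcal F$ is closed under pointwise limits, and (F1) and (F2) imply $0\le F\le M$. If $C$ is LPMI, then $F_C\in\mathcal F$; monotonicity follows from \eqref{RR} with $y_1=0$ or $x_1=0$.

Theorem~\ref{T3} rests on two lemmas. The first says that $\mathcal F$ is stable under restriction of $\sigma_C$ to a lower set. The second says that members of $\mathcal F$ have a non-negative mixed moment. Here $\Lambda\subseteq(0,1]^2$ is a \emph{lower set} if $(x,y)\in\Lambda$ implies $(0,x]\times(0,y]\subseteq\Lambda$.

\begin{lemma}\label{L1}
Let $C$ be LPMI and let $\Lambda$ be a relatively open lower set in $(0,1]^2$. Then
$F^\Lambda(x,y):=\sigma_C\big(\Lambda\cap((0,x]\times(0,y])\big)$
belongs to $\mathcal F$.
\end{lemma}

\begin{proof}
The set $\Lambda$ is the union of the rectangles $(0,a]\times(0,b]$ with rational $(a,b)\in\Lambda$. By closedness of $\mathcal F$, it suffices to prove the assertion with $\Lambda$ replaced by a finite union of such rectangles. Property (F1) is clear.

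Take a rectangular grid of $\I^2$ that contains the corners of these rectangles and the points at which (F2) or (F3) is to be checked. Each cell $(s,s']\times(t,t']$ of the grid is either contained in $\Lambda$ or disjoint from it. In each column, $\Lambda$ has the form $(s,s']\times(0,d]$ with $d\ge0$. Hence
\[
F^\Lambda(s',y)-F^\Lambda(s,y)=F_C(s',y\wedge d)-F_C(s,y\wedge d)\in[0,s'-s].
\]
Summing over columns, and arguing in the same way for rows, we obtain (F2).

If a cell lies in $\Lambda$, then $F^\Lambda=F_C$ at its four corners, so $1-F^\Lambda$ satisfies \eqref{RR} for this cell. If a cell is disjoint from $\Lambda$, then its $F^\Lambda$-volume is zero, and \eqref{RR} follows from (F2) and \eqref{elem}. The function $1-F^\Lambda\ge1-M$ is positive except possibly at $(1,1)$. We may therefore form the quotient of the left and right sides of \eqref{RR} for every non-degenerate grid rectangle. It is the product of the quotients for the cells of that rectangle, and so is at most~$1$. This proves (F3).
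\end{proof}

\begin{lemma}\label{L2}
Every $F\in\mathcal F$ with $F\not\equiv0$ satisfies
\[
J(F):=F(1,1)-\int_0^1F(x,1)\dd x-\int_0^1F(1,y)\dd y+\int_{\I^2}F\dd\lambda\ >\ 0 .
\]
\end{lemma}

\begin{proof}
Put $T:=F(1,1)\in(0,1]$ and $K:=1-T$. If $T=1$, then (F2) forces $F(x,1)=x$ and $F(1,y)=y$, so $J(F)=\int F\dd\lambda>0$. Assume from now on that $0<K<1$.

\emph{Step 1: reduction to two parameters.} Let $H:=1-F$, $h_1(x):=H(x,1)$ and $h_2(y):=H(1,y)$. We have $H\le1$, and (F3) gives $KH(x,y)\le h_1(x)h_2(y)$. Therefore
\[
J(F)=\int_{\I^2}\big(h_1(x)+h_2(y)-K-H(x,y)\big)\dd\lambda\ \ge\ \int_{\I^2}\Phi(h_1(x),h_2(y))\dd\lambda,
\]
where $\Phi(a,b):=a+b-K-\min\{1,ab/K\}$.

Each $h_i$ is monotone and 1-Lipschitz, and maps $\I$ onto $[K,1]$. So the preimage of a subinterval of $[K,1]$ is at least as long as that subinterval. Consequently the image of $\lambda$ under $h_i$ has the form $\lambda|_{[K,1]}+K\pi_i$, where $\pi_i$ is a probability measure on $[K,1]$. It follows that $J(F)\ge\int Q\dd(\pi_1\otimes\pi_2)$ with
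\[
Q(a,b):=\int_K^1G(t)\dd t+K\big(G(a)+G(b)\big)+K^2\Phi(a,b),\qquad G(a):=\int_K^1\Phi(a,t)\dd t .
\]
It suffices to bound $Q$ from below on $[K,1]^2$.

\emph{Step 2: evaluation of $Q$.} For $a\in[K,1]$ we have $\int_K^1\min\{1,at/K\}\dd t=1-\frac K{2a}-\frac{aK}2$. Hence
\[
G(a)=\Big(1-\frac K2\Big)a+\frac K{2a}+\frac{K^2}2-K-\frac12 ,
\]
and
\[
\int_K^1G(t)\dd t=\frac K2\log\frac1K-\frac{K(1-K)(3-K)}4=\frac K2\int_K^1w(t)\dd t,\qquad w(t):=\frac{(1-t)^2}t .
\]
Substituting these expressions gives
\[
\frac{Q(a,b)}K=\frac12\int_K^1w(t)\dd t+\Big(1+\frac K2\Big)(a+b)+\frac K2\Big(\frac1a+\frac1b\Big)-1-2K-\min\{K,ab\}.
\]
Put $r:=\sqrt{ab}\in[K,1]$. Using $a+b\ge2r$, $\frac1a+\frac1b\ge\frac2r$ and $\min\{K,ab\}\le r^2$, we obtain
\begin{align}
\frac{Q(a,b)}K&\ge\frac12\int_K^1w(t)\dd t+(2+K)r+\frac Kr-1-2K-r^2\notag\\
&=\frac12\int_K^1w(t)\dd t-(r-K)\,w(r).\label{Qb}
\end{align}

\emph{Step 3: positivity.} Let $z:=1-r\in[0,T]$. Since $w(1-z)=\sum_{n\ge2}z^n$, the right-hand side of \eqref{Qb} equals
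\[
\sum_{n\ge2}\Big(\frac{T^{n+1}}{2(n+1)}-(T-z)z^n\Big).
\]
Maximizing over $z$ shows that, for $n\ge2$,
\[
(T-z)z^n\le\Big(\frac n{n+1}\Big)^n\frac{T^{n+1}}{n+1}\le\frac49\cdot\frac{T^{n+1}}{n+1}.
\]
So all terms of the series are positive, and the first is at least $T^3/54$. Thus $J(F)\ge KT^3/54>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For $t>0$ the set $\Lambda_t:=\{(x,y)\in(0,1]^2:k(x,y)>t\,xy\}$ is a relatively open lower set. On $(0,1]^2$ we have
\[
k(x,y)=\int_0^\infty xy\,\one_{\Lambda_t}(x,y)\dd t,\qquad xy=\int_0^1\!\!\int_0^1\one\{a<x,\,b<y\}\dd a\dd b .
\]
As $k$ is bounded and $|\sigma_C|$ is finite, Fubini's theorem gives
\[
\int_{\I^2}k\dd\sigma_C=\int_0^\infty\!\!\int_{\Lambda_t}xy\dd\sigma_C\dd t=\int_0^\infty J(F^{\Lambda_t})\dd t .
\]
By Lemmas~\ref{L1} and~\ref{L2} the last integrand is non-negative.

Now let $C\ne\Pi$ be PLR. By \eqref{SI} its Bernstein approximations are concave in each argument. Hence so is $D:=C-\Pi$. Since $D$ vanishes on the boundary of $\I^2$, it is non-negative. It is positive at some point, and so by concavity in each argument it is positive on all of $(0,1)^2$. For $x,y>0$ the value $F_C(x,y)$ is a sum of four values of $D$ on $(0,1)^2$, so $F_C>0$ on $(0,1]^2$.

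If $k\not\equiv0$, then $\Lambda_t\ne\emptyset$ for all small $t$. On $\Lambda_t$ we have $F^{\Lambda_t}=F_C>0$. Lemma~\ref{L2} then gives $J(F^{\Lambda_t})>0$ for these $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
By Fubini's theorem,
\begin{equation}\label{parts}
\int_{\I^2}F_C\dd\mu_{\tilde A}=\int_{\I^2}\big(1-x-y+\tilde A(x,y)\big)\dd\sigma_C(x,y).
\end{equation}
Together with \eqref{rep} this gives the identity on which the proof of \cite[Theorem~1]{ft} is based:
\begin{equation}\label{ident}
\alpha(A)\kappa_B(C)-\alpha(B)\kappa_A(C)=\frac{\alpha(A)\alpha(B)}4\int_{\I^2}(\tilde B-\tilde A)\dd\sigma_C .
\end{equation}
It holds for every copula $C$. Apply Theorems~\ref{T1} and~\ref{T3} with $k=\tilde B-\tilde A$, and note that $\sigma_\Pi=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
The chain of inequalities and its strictness follow from Theorem~\ref{T4} and Example~\ref{Ex2}.

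\emph{The quadratic bound.} Put $H:=1-F_C$ and $h(x):=\sqrt{H(x,x)}\in\I$, and let $x<y$. The mean of $H(x,y)$ and $H(y,x)$ is at least their geometric mean, which is at least $h(x)h(y)$ by \eqref{RR}. The mean is also at least $1-x$, since $F_C\le M$. As $h(x)\le1$, we get
\[
\frac{H(x,y)+H(y,x)}2\ \ge\ h(x)h(y)+\big(1-h(y)-x\big)_+ .
\]
Note that $0\le1-h(y)\le1-h(y)^2\le y$. Integrating over $x<y$ therefore gives
\[
\int_{\I^2}H\dd\lambda\ \ge\ \Big(\int_0^1h\Big)^2+\int_0^1(1-h)^2=\int_0^1h^2+\Big(\int_0^1(1-h)\Big)^2 .
\]
By \eqref{three} the left-hand side is $1-\rho/3$, and $\int h^2=1-\gamma/2$. Moreover, $\int(1-h)\ge\frac12\int(1-h^2)=\gamma/4\ge0$. Hence $\gamma/2-\rho/3\ge\gamma^2/16$, as claimed.

\emph{Sharpness.} For $0<r<\frac12$ let $(\xi_1,\dots,\xi_5):=(r^2,r,1-2r,r,r^2)$ and $N:=1+4r^3+2r^4$. Put
\[
p_{ij}:=\xi_i\xi_j/N\quad\text{for }(i,j)\in\{1,2\}^2\cup\{2,3,4\}^2\cup\{4,5\}^2,
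\]
and $p_{ij}:=0$ otherwise. Split $\I$ into consecutive intervals $I_i$ of lengths $\ell_i:=\sum_jp_{ij}$, and spread the mass $p_{ij}$ uniformly over $I_i\times I_j$. The index set above is closed under componentwise minima and maxima, so the resulting copula $C$ has a TP2 density.

The part of $\mu_C$ with indices in $\{2,3,4\}^2$ is invariant under $u\mapsto1-u$, so it does not contribute to $\sigma_C$. Thus $\sigma_C$ is a positive measure. It is uniform on each of $2I_1\times2I_2$, $2I_2\times2I_1$ and $2I_1\times2I_1$, with masses $2r^3/N$, $2r^3/N$ and $2r^4/N$.

As $r\downarrow0$ we have $\ell_1\sim r^3$ and $\ell_2\sim r$. So the support of $\sigma_C$ shrinks to the origin, and its total mass satisfies $m\sim4r^3$. By \eqref{three} we have $\gamma\sim2m$, $\rho\sim3m$ and $\kappa_V\sim4m$. By \eqref{ident},
\[
3\gamma-2\rho=6\int_{\I^2}\min\{x,y\}\big(1-\max\{x,y\}\big)\dd\sigma_C\sim6m\ell_1\sim24r^6\sim\tfrac38\gamma^2 .\qedhere
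\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
1. On $(0,\frac12)^2$ the function $B-A$ is symmetric, non-negative and not identically zero. By \eqref{ident} we have to show that its integral against \eqref{es} is negative. On $\{\min\{u,v\}<s\}$ the density \eqref{es} is at most $4$, so this set contributes $o(s^2)$. The square $(s,\frac12)^2$ contributes
\[
-4s^2\int_{(0,1/2)^2}(B-A)\dd\lambda+o(s^2).
\]
The sum is negative for small $s$.

2. The function $L:=-\log(1-F_C)$ is the distribution function of a finite positive measure on $\I^2$. Formula \eqref{parts}, applied to this measure, gives $\int L\dd\mu_{\tilde A}\le\int L\dd\mu_{\tilde B}$. Since $0\le F_C\le\beta$, convexity gives $F_C\le L\le-\beta^{-1}\log(1-\beta)\,F_C$. The assertion follows from \eqref{rep}.
\end{proof}

\subsection{Proofs of Section \ref{S4}}

\begin{proof}[Proof of Theorem \ref{T5}]
\emph{Statement 1.} Let $a:=11/20$, and let $C_N$ be generated by the completely monotone function
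\[
\psi_N(t):=\frac a{1+t}+(1-a)e^{-Nt}.
\]
As $N\to\infty$ we have $\psi_N(t)\to a/(1+t)$ locally uniformly on $(0,\infty)$. Hence $\psi_N^{-1}(u)\to a/u-1$ for $0<u<a$, and $\psi_N^{-1}(u)\to0$ for $u>a$. It follows that
\[
C_N(u,v)\to G(u,v):=\Big(\frac1u+\frac1v-\frac1a\Big)^{-1}\quad(0<u,v<a),\qquad C_N(u,v)\to v\quad(0<v<a<u).
\]
On the rectangle $R:=[0.40,0.44]\times[0.46,0.49]$ we have $u,v,1-v<a<1-u$. So $E_{C_N}(u,v)\to G(u,v)+G(u,1-v)$ on $R$.

For $u\in[0.40,0.44]$ put $b:=1/u-1/a\in(0,\frac{15}{22}]$. Then
\[
G_{12}(u,v):=\partial_1\partial_2G(u,v)=\frac{2v}{u^2(1+bv)^3}.
\]
This is strictly increasing in $v\in(0,a)$, because $2bv<\frac34<1$. The mixed derivative of the limit of $E_{C_N}$ is $G_{12}(u,v)-G_{12}(u,1-v)$, which is therefore negative on $R$. So the $E_{C_N}$-volume of $R$ is negative for large $N$, and $C_N$ is not PMI.

\emph{A perturbation of $\Pi$.} Let $P(u)=\sum_{n\ge1}a_n(1-u^n)$ be a polynomial. For small $|\varepsilon|$ the function $\varphi_\varepsilon(u):=-\log u-\varepsilon P(u)$ is convex and strictly decreasing, with $\varphi_\varepsilon(1)=0$. It generates the Archimedean copula
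\[
C_\varepsilon(u,v)=w_\varepsilon^{-1}\big(w_\varepsilon(u)\,w_\varepsilon(v)\big),\qquad w_\varepsilon(u):=u\,e^{\varepsilon P(u)} .
\]
By the inverse function theorem, $C_\varepsilon(u,v)$ is smooth in $(\varepsilon,u,v)$ on a neighbourhood of $\{0\}\times\I^2$, and $C_0=\Pi$. So $D_\varepsilon:=(C_\varepsilon-\Pi)/\varepsilon$ extends smoothly to $\varepsilon=0$. Differentiating $\varphi_\varepsilon(C_\varepsilon)=\varphi_\varepsilon(u)+\varphi_\varepsilon(v)$ at $\varepsilon=0$ gives
\[
D_0(u,v)=uv\big(P(u)+P(v)-P(uv)\big)=\sum_na_nf_n(u)f_n(v),\qquad f_n(u):=u-u^{n+1}.
\]
The function $D_\varepsilon$ vanishes on the boundary of $\I^2$, and $\partial_1\partial_2E_{C_\varepsilon}$ vanishes on the lines $u=\frac12$ and $v=\frac12$. By smoothness, the quotients
\[
p_\varepsilon:=\frac{C_\varepsilon-\Pi}{\varepsilon\,uv(1-u)(1-v)},\qquad q_\varepsilon:=\frac{\partial_1\partial_2E_{C_\varepsilon}}{\varepsilon\,(1-2u)(1-2v)}
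\]
extend to jointly continuous functions of $(\varepsilon,u,v)$. As $\varepsilon\to0$ they converge, uniformly on $\I^2$, to
\[
p_0=\sum_na_n\frac{1-u^n}{1-u}\cdot\frac{1-v^n}{1-v},\qquad
q_0=\sum_na_n(n+1)^2\,\frac{(1-u)^n-u^n}{1-2u}\cdot\frac{(1-v)^n-v^n}{1-2v}.
\]

\emph{Statements 4 and 5.} Take $P(u)=3(1-u)-(1-u^2)$. Then $q_0=12-9=3$, while $p_0=3-(1+u)(1+v)$ takes both signs. So for small $|\varepsilon|>0$ the function $C_\varepsilon-\Pi$ takes both signs. The copula $C_\varepsilon$ is PMI if $\varepsilon>0$ and NMI if $\varepsilon<0$.

\emph{Statements 2 and 3.} Take $P(u)=(1-u^{200})-\frac12(1-u)$. Then $p_0\ge\frac12$. So for small $|\varepsilon|$ we have $C_\varepsilon\ge\Pi$ if $\varepsilon>0$, and $C_\varepsilon\le\Pi$ if $\varepsilon<0$. Let $U$ be uniform on $\I$. By \eqref{three},
\[
\lim_{\varepsilon\to0}\frac{3\gamma(C_\varepsilon)-2\rho(C_\varepsilon)}{6\varepsilon}=\sum_na_nv_n,\qquad v_n:=\operatorname{Var}\big(f_n(U)+f_n(1-U)\big).
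\]
Here $v_1=\operatorname{Var}(2U(1-U))=\frac1{45}$, and
\[
v_n\le\E\big[(U^{n+1}+(1-U)^{n+1})^2\big]\le\frac4{2n+3}.
\]
The limit is thus at most $\frac4{403}-\frac1{90}<0$, so $3\gamma-2\rho$ has the sign of $-\varepsilon$ for small $|\varepsilon|$. Finally, LPMI implies $3\gamma\ge2\rho$ by Corollary~\ref{C1}, and NMI implies $3\gamma\le2\rho$ by \eqref{ident}.
\end{proof}

\subsection{Proofs of Section \ref{S5}}

\begin{proof}[Proof of Corollary \ref{C3}]
For every copula $C$ we have $\kappa_{A,n}\to\kappa_A(C)$ almost surely, by uniform consistency of the empirical copula \cite[Section~4]{ft}. If $C\ne\Pi$ is PLR, then \eqref{main} is strict by Theorem~\ref{T4}, so $T_n\to-\infty$ almost surely. If $C$ violates \eqref{main}, then $T_n\to\infty$ almost surely.

Let $C=\Pi$ and $k:=B-A$. By \cite[Theorem~3]{ft}, $\|k\|_{L^2}T_n$ converges in distribution to $\int\mathbb C\dd(\mu_A-\mu_B)$. Here $\mathbb C$ is the centred Gaussian process with covariance $(u\wedge u'-uu')(v\wedge v'-vv')$. Since $u\wedge u'-uu'=\int_0^1(\one\{s\le u\}-u)(\one\{s\le u'\}-u')\dd s$, the limit has variance
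\[
\int_0^1\!\!\int_0^1\Big(\int_{\I^2}(\one\{s\le u\}-u)(\one\{t\le v\}-v)\dd(\mu_B-\mu_A)(u,v)\Big)^2\dd s\dd t .
\]
The inner integral equals $k(s,t)-\int_0^1k(\cdot,t)-\int_0^1k(s,\cdot)+\int_{\I^2}k$. By invariance of $A$ and $B$, the function $k$ changes sign under $s\mapsto1-s$ and under $t\mapsto1-t$. So the last three terms vanish, and $T_n$ is asymptotically standard normal.

For $A=\Pi$ and $B=M_\Gamma$ we have $\|k\|_{L^2}^2=\frac1{16}\int_{\I^2}(M-\Pi)^2\dd\lambda=\frac1{1440}$. This gives $T_n=\sqrt{5n/2}\,(2\rho_n-3\gamma_n)$, which is the rule stated after the corollary.
\end{proof}

\end{document}
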